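# The Learning Curve of the Local Convexification Method for Weakly Convex Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Local Convexification Method (LCM) of Stadtländer, Horváth, and Wrobel computes consistent weakly convex hypotheses by greedily joining nearby blocks. We ask how likely it is to recover a $\theta$-convex Boolean function of $d$ variables from $m_\oplus$ positive and $m_\ominus$ negative random examples. For targets with a fixed number of short terms, we determine the order of this probability. From polynomial up to exponential sample sizes it is a power of $(\theta^2\log m_\oplus+\log m_\ominus)/d$, with an explicit exponent. Thus, additional examples help only logarithmically, and the critical distance between blocks is $\sqrt{d/\log m_\oplus}$. We then show that additional examples can be harmful. For $1\ll\theta\ll d$ and $2^{cd}$ examples of each label, the recovery probability tends to one if $0<c<c^*\approx0.1286$ and to zero if $c^*<c<1$.

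**Keywords:** concept learning · weak convexity · $k$-convex Boolean functions · learning curves · average-case analysis

## 1 Introduction

A Boolean function is *weakly convex* if its true points form subcubes, called blocks, that are far from one another [6]. The algorithms in [6, 8] fit such a function to data by closing the positive examples under one global distance threshold. Stadtländer, Horváth, and Wrobel [9] replace this step with the Local Convexification Method (LCM), which joins the closest pair of blocks unless a negative example forbids it. They prove that the output is consistent and cannot be coarsened. In their experiments it often equals the target exactly.

These guarantees leave a basic question open: *With what probability does LCM recover the target, and how does this probability change with the number of examples?* Standard generalization bounds do not answer it, since LCM may return far more blocks than the target has.

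Our first result gives the order of the recovery probability under the sampling protocol of [9]. For two equally large blocks with $O(\theta)$ literals at distance greater than $\theta$, it is
$$\Theta\Big(\min\Big\{1,\ \frac{\theta^2\log m_\oplus+\log m_\ominus}{d}\Big\}\Big).$$
For more blocks, this expression is raised to a power that we compute. The reason is that LCM grows one block at a time, and each join roughly halves its number of literals. As long as many more than $\theta^2\log m_\oplus+\log m_\ominus$ literals remain, neither the distances nor the negative examples reveal whether a join is correct. LCM must win a lottery in each of these rounds.

Our second result shows that the learning curve is not monotone. Beyond about $2^{0.1286d}$ positive examples, LCM starts many blocks before finishing any, and its recall tends to zero.

Section 1.1 discusses earlier work and Section 2 fixes the notation. Section 3 states the results. Sections 4 and 5 prove the first of them and Section 6 the second. Section 7 mentions some open problems.

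### 1.1 Related Work

The learnability of weakly convex functions is discussed in [6, 8] for global thresholds. For LCM, we know of no results on generalization other than the experiments in [9]. The 2-convex hull is the closure under two-neighbour bootstrap percolation, whose threshold on the hypercube was found in [3, 4]. That process is monotone and has no labels, whereas the outcome of LCM depends on the order of its joins. Lemma 7 uses the doubling argument of Aizenman and Lebowitz [1] from this area.

Several of the phenomena below have analogues for other algorithms. Irrelevant attributes slow down nearest neighbour classification [7]. Distance-based clustering of Gaussian mixtures works at a separation of about $d^{1/4}$ [2], which corresponds to Hamming distance $\sqrt d$. The chance that logarithmically many positive examples satisfy the same term is used in [5] to find the terms of a DNF. Non-monotone learning curves are surveyed in [10].

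## 2 Preliminaries

We write $D$ for the Hamming distance on $\mathbf B_d=\{0,1\}^d$, $\log$ for the binary logarithm, and $H$ for the binary entropy. Subcubes are identified with conjunctions, so the distance between two subcubes is their number of conflicting literals. The smallest subcube containing $A$ is $\operatorname{conv}(A)$, and $\operatorname{conv}(R\cup R')$ is the *join* of $R$ and $R'$.

A set is *$\theta$-convex* if it contains the join of any two of its points at distance at most $\theta$. For $\theta\ge2$, these are exactly the unions of subcubes, called *blocks*, at pairwise distance greater than $\theta$ [6]. The *$\theta$-convex hull* $\rho_\theta(S)$ is obtained from the singletons of $S$ by repeatedly joining two subcubes at distance at most $\theta$.

In the Hamming space, LCM [9, Algorithm 1 with $\tau=2$] starts with the blocks of $\rho_2(E^+)$, where $E^+$ is the set of positive examples. It repeats the following steps until all pairs of blocks are forbidden.

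1. Select a closest pair of blocks that is not forbidden, and let $Q$ be its join.
2. While some further block is within distance 2 of $Q$, join it to $Q$.
3. If $Q$ contains a negative example, *reject* $Q$ and forbid the selected pair. Otherwise *accept* $Q$ in place of the blocks it contains.

Ties are left unspecified in [9]. We break them by a random order. Every point of $\mathbf B_d$ receives an independent uniform *mark* in $[0,1]$, a block has the smallest mark of its examples, and sorted pairs of marks are compared lexicographically.

**Lemma 1.** *Let $A$ be a 2-convex subset of a subcube $Q$. If all blocks of $A$ have codimension at least $k$ in $Q$, then $|A|\le|Q|/(k+1)$.*

*Proof.* Each point of $A$ has at least $k$ neighbours in $Q\setminus A$. By 2-convexity, a point outside $A$ has at most one neighbour in $A$. □

Let $f_k(z)=\binom kz2^{-k}$ and $F_k(z)=\sum_{i\le z}f_k(i)$. We use the standard bounds
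$$\frac{2^{-k(1-H(z/k))}}{k+1}\le f_k(z)\le F_k(z)\le2^{-k(1-H(z/k))}\qquad(0\le z\le k/2)\tag{1}$$
and $F_k(z)\le(1+k/z)F_k(z-1)$ for $z\ge1$. By Hoeffding's inequality, a sum of $k$ independent random signs is at least $a\ge0$ with probability at most $\exp(-a^2/2k)$.

## 3 The Recovery Problem

Fix $t\ge2$, a constant $b$, and $p_1,\dots,p_t>0$ with sum one. For each $d$, the *target* is a $\theta$-convex set $C\subseteq\mathbf B_d$, where $\theta\ge2$ is an integer with $\theta=o(d)$. Its blocks $B_1,\dots,B_t$ satisfy $|B_i|=p_i|C|$ and have at most $w\le b\theta$ literals each. The $r\le tw$ variables occurring in these literals are *relevant*.

As in [9], we draw $m=m_\oplus$ examples uniformly from $C$ and $m_\ominus$ uniformly from its complement, all independently. Throughout the paper,
$$m\ge d^{C_0}\qquad\text{and}\qquad m_\ominus\ge4d\,2^w,$$
where $C_0$ is a sufficiently large constant. Put $\kappa=\log(m_\ominus/4d)\ge w$. Asymptotic notation refers to $d\to\infty$, and its constants may depend on the fixed parameters.

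*Problem 1.* Determine the probability $P$ that LCM *recovers* the target, i.e., returns $\{B_1,\dots,B_t\}$.

Exact recovery may look too demanding. However, a target block that is not recovered is missed almost entirely.

**Proposition 1.** *With probability $1-2^{-\Omega(d)}$,*

*(i) every subcube $Q\not\subseteq C$ with at most $\kappa$ literals contains a negative example, and*

*(ii) for every consistent 2-convex set $A$ and every $i$, either $B_i$ is a block of $A$ or $|A\cap B_i|=O(|B_i|/\log m)$.*

*Proof.* By Lemma 1, at least half of the points of $Q$ are false. Hence all negative examples miss $Q$ with probability at most $\exp(-m_\ominus2^{-\kappa-1})=e^{-2d}$. As there are $3^d$ subcubes, (i) follows.

Likewise, every subcube of $B_i$ of codimension at most $\log(p_im/2d)$ contains a positive example. If $B_i\not\subseteq A$, no block of $A\cap B_i$ has such a small codimension, because an adjacent parallel copy of it is disjoint from $A$. Lemma 1 then gives the bound in (ii). If $B_i\subseteq A$, the block of $A$ containing $B_i$ lies in $C$ by (i), and so equals $B_i$. □

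A block that has already been recovered can prevent later mistakes, since a join that comes close to it is rejected. The next definition accounts for this effect.

**Definition 1 (Recovery Exponent).** *Fix an ordering of the target blocks. A point $y$ in a block later than $B_i$ is* shielded *from $B_i$ if $\operatorname{conv}(B_i\cup\{y\})$ is within distance 2 of a block earlier than $B_i$. Let $Z_i$ consist of the points of later blocks that are not shielded from $B_i$, and let $q_i=|Z_i|/|C|$. The* recovery exponent *is*
$$\alpha=\min_{\text{orderings}}\ \sum_{i=1}^t\log\Big(1+\frac{q_i}{p_i}\Big).$$
*We denote by $\zeta$ the largest fraction of $C$ shielded from a block in any ordering.*

Nothing is shielded from the first block, so $\alpha\ge\min_i\log(1/p_i)>0$.

*Example 1.* Following the generator in [9], give each pair of terms $g=\theta+1$ private variables on which they conflict, and use no other literals. For distinct $h,i,\ell$ and a uniform $y\in B_\ell$, the distance from $\operatorname{conv}(B_i\cup\{y\})$ to $B_h$ is binomial with parameters $g$ and $1/2$, independently for different $h$. Hence
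$$\alpha=\sum_{i=1}^t\log\big(1+(t-i)(1-F_g(2))^{i-1}\big),\qquad\zeta=O(g^22^{-g}).$$
Thus $\alpha=1$ for $t=2$, and $\alpha\to\log t!$ as $g\to\infty$. □

To define the critical sample size, let
$$\varphi(\delta)=(1-\delta)\Big(1-H\Big(\frac\delta{1-\delta}\Big)\Big),\qquad\psi(\delta)=\frac{1-H(\delta)}2-\varphi(\delta)\qquad(0\le\delta\le1/3).$$
We have $\psi(0)<0<\psi(1/3)$ and $\psi''(\delta)\ln2=-\frac1{2\delta}+\frac3{2(1-\delta)}-\frac4{1-2\delta}<0$. Therefore $\psi$ has a unique zero $\delta^*\approx0.2107$, and it is negative before this zero and positive after it. Put
$$c^*=\tfrac12(1-H(\delta^*))\approx0.1286 .$$

**Theorem 1.** *Fix $\varepsilon>0$ and let $m\le2^{(c^*-\varepsilon)d}$. Put $s=\theta^2\log m+\log m_\ominus$ and $\chi=\min\{1,s/d\}$. Then*

*(i) $P=O(\chi^\alpha)$,*

*(ii) $P=\Omega(\theta^{-O(\zeta)}\chi^\alpha)$, and*

*(iii) $P\to1$ if $\theta^2\log m/d\to\infty$.*

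In particular, $P=\Theta(\chi^\alpha)$ whenever $\zeta\log\theta$ is bounded. This covers all targets with bounded $\theta$, all targets with two blocks, and Example 1 for every $\theta$.

**Theorem 2.** *Suppose $(\log m)/d\to c\in(c^*,1)$ and $m_\ominus\le\max\{m,2^{3d/4}\}$. With probability tending to one, LCM returns none of the target blocks and covers only an $O(1/d)$ fraction of $C$.*

**Corollary 1.** *Let $\theta\to\infty$ and $m_\oplus=m_\ominus=\lceil2^{cd}\rceil$. Then $P\to1$ for $0<c<c^*$, $P\to0$ for $c^*<c<1$, and $P\to1$ for $c>1$.*

The last case follows from Proposition 1 (i), since $E^+=C$ with high probability.

## 4 The Growth of a Single Block

In Sections 4 and 5 we assume $m\le2^{(c^*-\varepsilon)d}$. A probability is *negligible* if it is $O(m^{-1/200})+2^{-\Omega(d)}$. For large $C_0$, this is of smaller order than all bounds in Theorem 1.

**Lemma 2.** *Let $k\le d$ and $z\ge1$ be integers, and put $\eta=\sqrt{(\log m)/k}$.*

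*(i) If $F_k(z)\ge m^{-1.01}$, then $z\ge k/2-\eta k$.*

*(ii) If $F_k(z)\le m^{-0.99}$, then $z<k/2$, $\ \frac z{k-z}\le e^{-\eta}$, and $F_k(z-\theta-1)\le(\frac z{k-z})^\theta F_k(z-1)$.*

*(iii) If $k\ge1000\log m$ and $z\ge k/2-2\eta k$, then $F_k(z-1)\ge(1-O(\eta))F_k(z)$.*

*(iv) Let $k\ge1000\log m$ and let $N,N'\subseteq\mathbf B_k$ have density at most $m^{-0.99}$. If $N$ is a Hamming ball and $N'$ depends on at most $9k/16$ variables, then $N\cap N'$ has density at most $m^{-1.02}$.*

*Proof.* Part (i) is Hoeffding's inequality.

In (ii), clearly $z=k/2-uk$ with $u>0$. From (1) and $1-H(1/2-u)\le4u^2$ we get $u\ge0.49\eta$. Hence $z/(k-z)\le e^{-4u}\le e^{-\eta}$. The last claim holds because $f_k(i-1)/f_k(i)=i/(k-i+1)$ increases with $i$.

The same ratio is at least $1-14\eta$ for $i\ge k/2-3\eta k$. Summing the $\lfloor1/\eta\rfloor$ terms below $z$ gives $F_k(z)=\Omega(f_k(z)/\eta)$, which proves (iii).

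For (iv), let $X$ be the number of agreements minus the number of disagreements with the centre of $N$. Let $a>0$ be its minimum on $N$. If $a^2<1.95\,k\ln m$, then $a/k\le0.1$, and (1) gives
$$\Pr[X=a]\ge\frac{\exp(-0.501a^2/k)}{d+1}>m^{-0.99},$$
a contradiction. Thus $a\ge1.396\sqrt{k\ln m}$. Write $X=X'+X''$, where $X'$ is the contribution of the variables of $N'$. On $N$, either $X'\ge1.12\sqrt{k\ln m}$ or $X''\ge0.276\sqrt{k\ln m}$. These events have probabilities at most $m^{-1.1}$ and $m^{-0.038}$, and the second is independent of $N'$. □

### 4.1 Seeds and Searches

Let $n_i=\dim B_i$. We condition on the numbers $m_i$ of examples in the blocks $B_i$. Except with negligible probability, $|m_i-p_im|\le m^{0.6}$.

The *seed* of $B_i$ is its closest pair of examples, with ties broken by the marks. Its distance is $\Delta_i$. The distances of different pairs in $B_i$ are pairwise independent, so the first and second moments give
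$$\frac{\Lambda}{1+\Lambda}\le\Pr[\Delta_i\le z]\le\Lambda,\qquad\text{where }\Lambda=\binom{m_i}2F_{n_i}(z).\tag{2}$$
Apply (2) to $z=0$ and to the least $z$ with $F_{n_i}(z)\ge m^{-1.9}$. Except with negligible probability, $\Delta_i>0$ and $F_{n_i}(\Delta_i)\le m^{-1.8}$. We assume this from now on.

Put $\pi=m/|C|$. A *search* is told the marks and the seeds. It then asks adaptively whether other points of $C$ are examples. It is aborted after $m^{0.1}/\pi$ queries or $m^{0.1}$ positive answers. The seed points and the examples it finds are *known*.

In the *ideal model*, the marks and seeds have their true joint distribution, and every other point of $C$ is an example independently with probability $\pi$.

**Lemma 3.** *(i) Given the marks, the seeds, the answers to a search, and all other examples, an unknown example from $B_i$ is uniform on a subset of $B_i$ of density $1-O(m^{-0.8})$.*

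*(ii) The transcripts of a search in the true and the ideal model have negligible total variation distance.*

*Proof.* The conditioning in (i) says only that the example avoids the queried points and forms no pair in $B_i$ that precedes the seed. This excludes density at most $O(m^{-0.9})+m\cdot m^{-1.8}$.

Let $y\in B_i$ be the next query. By (i), it is an example with conditional probability at most $\pi(1+O(m^{-0.4}))$. Suppose no known example of $B_i$ is within distance $\Delta_i$ of $y$. By (i), the same holds for the unknown ones with probability $1-O(m^{-0.8})$. Each unknown example of $B_i$ therefore equals $y$ with probability at least $2^{-n_i}(1-O(m^{-0.8}))$. These events are disjoint, so $y$ is an example with probability $\pi(1+O(m^{-0.4}))$.

The points within distance $\Delta_i$ of a known example have density $O(m^{0.1-1.8})$. Coupling the answers one at a time thus fails with probability $O(m^{-0.3}+m^{-0.7})$. □

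In the ideal model, the configurations in different target blocks, including their marks, are independent. The distribution in $B_i$ is invariant under permuting and flipping the free variables of $B_i$. We refer to these facts as *symmetry*.

### 4.2 Runs

Fix a target block $B=B_i$, omit the index $i$, and put $M=\pi|B|=\Theta(m)$. The *run* of $B$ starts with the join $R_0$ of its seed. In step $j\ge0$, it goes through $B\setminus R_j$ by increasing distance from $R_j$, with ties broken by the marks. It queries the points not yet queried until it finds an example $x$. We put
$$\lambda_j=D(x,R_j),\qquad R_{j+1}=\operatorname{conv}(R_j\cup\{x\}).$$
The run ends when $R_j=B$. The literals of $R_j$ that are not literals of $B$ are its *excess literals*. Their number $k_j$ satisfies $k_{j+1}=k_j-\lambda_j$.

Let $\xi_j$ be $\pi$ times the number of queries in step $j$. In the ideal model, padded with dummy queries where necessary, the $\xi_j/\pi$ are independent geometric variables. They are also independent of the marks and seeds. For bounded $a\ge0$,
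$$\frac{1-O(\pi)}{1+a}\le\mathbb E\,e^{-a\xi_j}=\frac{\pi}{e^{a\pi}-1+\pi}\le\frac1{1+a}.\tag{3}$$

A run is *regular* if $m^{-0.01}\le\xi_j\le d$ in all of its at most $d$ steps. A regular run reaches $B$. By Lemma 3, irregularity has negligible probability in both models.

Consider a regular run. All queries of step $j$ are within distance $\lambda_j$ of $R_j$, so
$$MF_{k_j}(\lambda_j)\ge\xi_j.\tag{4}$$
Let $N_j=\{y\in B:D(y,R_j)<\lambda_j\}$. By the end of step $j$, all of $N_j\setminus R_j$ has been queried. If $\lambda_j\ge2$, this is at least half of $N_j$, and therefore
$$F_{k_j}(\lambda_j-1)\le2d^2/M,\qquad F_{k_j}(\lambda_j)\le m^{-0.99},\qquad\lambda_j<k_j/2.\tag{5}$$
By (4) and Lemma 2 (i), $k_{j+1}\le k_j/2+\sqrt{k_j\log m}$. Hence $\sqrt{k_{j+1}}\le\sqrt{k_j/2}+\sqrt{(\log m)/2}$, which yields
$$\sqrt{k_j}\le\sqrt{d/2^j}+3\sqrt{\log m}.\tag{6}$$

Let $K$ be a large constant and put
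$$L=\max\{0,\lfloor\log(d/(Ks))\rfloor\},$$
so that $2^{-L}=\Theta(\chi)$. The steps $j<L$ are *early*. Since $k_0\ge d/4$, the preceding bounds show that early steps satisfy
$$k_j=\Theta(d/2^j),\qquad k_j\ge Ks/4,\qquad0.49k_j\le\lambda_j<k_j/2.\tag{7}$$

The next lemma is where $c^*$ enters.

**Lemma 4.** *Except with negligible probability, the distance between any two positive examples exceeds 2 and exceeds every $\lambda_j$ of every run.*

*Proof.* Let $c=(\log m)/d$. For a small constant $0<\eta\le\varepsilon$, define $\delta<1/2$ by $1-H(\delta)=2c+\eta$. Apply (1) to the $d-r$ irrelevant variables. With probability $1-2^{-\Omega(d)}$, all pairs of examples have distance greater than $\delta d$. In that case $k_j\le(1-\delta)d$.

Suppose $\lambda_j>\delta d$ in a regular run. Then (5) forces $\delta<1/3$, and (1) and (5) give
$$c\le\varphi(\delta)+o(1)=c+\eta/2-\psi(\delta)+o(1).$$
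Since $1-H(\delta)\le2c^*-\varepsilon$, the value $\psi(\delta)$ is at least a positive constant depending only on $\varepsilon$. This is a contradiction for small $\eta$. □

Points of other target blocks are at distance at least $\theta+1$ from $B$. Their chance to interfere after the early steps will be controlled by
$$T=\sum_jMF_{k_j}(\lambda_j-\theta-1),$$
where the sum is over the steps $j\ge L$ in which $R_j$ has more than $\kappa$ literals.

**Lemma 5.** *Fix $\eta>0$. In the ideal model there is an event $\mathcal G$ of probability at least $1-\eta$, depending only on $(\xi_j)_{j\ge L}$, on which a regular run has $T=O(1)$. If $\gamma=\theta^2\log m/d\to\infty$, it has $T=o(1)$.*

*Proof.* Let $J=L+\lceil2\log\theta\rceil$. The event $\mathcal G$ requires, for all $h\ge h_0$, that $\xi_L+\dots+\xi_{L+h-1}\le2h$ and that at least $h/4$ of $\xi_J,\dots,\xi_{J+h-1}$ are at least 1. As $\mathbb E\xi_j=1$ and $\Pr[\xi_j\ge1]\ge1/3$, Chernoff bounds give $\Pr[\mathcal G]\ge1-\eta$ for a large constant $h_0$.

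Only steps with $\lambda_j>\theta$ contribute to $T$. Consider such a step $j\ge L$. By (5), (7), and Lemma 2 (iv), the points of $N_j$ queried in early steps have density at most $Lm^{-1.02}\le1/M$ in $B$. Consequently,
$$MF_{k_j}(\lambda_j-1)\le2\Gamma_j,\qquad\text{where }\Gamma_j=1+\xi_L+\dots+\xi_j.\tag{8}$$
On $\mathcal G$, Lemma 2 (ii) now bounds the contribution of step $j$ by
$$O(j-L+1)\,\beta_j,\qquad\text{where }\beta_j=\Big(\frac{\lambda_j}{k_j-\lambda_j}\Big)^\theta\le1.$$

Suppose first that $\gamma<1$ and $\log m_\ominus>K\theta^2\log m$. Then $\kappa-w\ge s/2$, and (6) gives $k_j\le s/2$ for $j\ge L+O(1)$. So $T$ has $O(1)$ terms and is bounded.

In the remaining case, $d/2^L=O(\theta^2\log m)$, that is, $2^L\gamma=\Omega(1)$. By (6) and Lemma 2 (ii),
$$\beta_j\le\exp\big(-\tfrac12\sqrt{2^j\gamma}\big)+e^{-\theta/6}.$$
Thus the steps $j<J+2h_0$ contribute $O(1)$. They contribute $o(1)$ if $\gamma\to\infty$, since then also $\theta\to\infty$.

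For the later steps, note that $k_J=O(\log m)$ and put $u_j=k_j-\log M$. If $j\ge J$, $u_j>0$, and $\xi_j\ge1$, then (4) gives
$$u_j\le\lambda_j\log(ek_j/\lambda_j)=O\big((\log m)^{1/3}\lambda_j^{2/3}\big).$$
Such a step decreases $u_j$ by $\Omega(u_j^{3/2}/\sqrt{\log m})$. It therefore increases $\sqrt{(\log m)/u_j}$ by at least a constant, or makes $u_j$ nonpositive.

Let $j=J+h$ with $h\ge2h_0$. At least $h/8$ of the first $\lceil h/2\rceil$ steps from $J$ on have $\xi\ge1$. Each subsequent step decreases $u$ by at least one. Hence
$$u_j\le O(h^{-2}\log m)-\lfloor h/2\rfloor,$$
with a constant independent of $h_0$. If $\lambda_j>\theta$, then by (8),
$$2^{\lambda_j-1}\le2^{k_j}F_{k_j}(\lambda_j-1)\le2^{u_j}\cdot2\Gamma_j.$$
For large $h_0$ we have $\log(2\Gamma_j)\le\log(8h)+\log(1+\log\theta)\le\lfloor h/2\rfloor+\theta/2$. As $\theta\le\lambda_j-1$, it follows that $\lambda_j=O(h^{-2}\log m)$.

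Finally, (5) implies $k_j\ge0.99\log m$, so $\beta_j\le(O(h^{-2}))^\theta$. The sum of $(h+\log\theta)\beta_j$ over $h\ge2h_0$ is bounded for $\theta\ge2$ and tends to zero as $\theta\to\infty$. □

## 5 The Competition Between Blocks

We now prove Theorem 1. Order the target blocks by their seeds, first by distance and then by marks. The sets $Z_i$ refer to this ordering. We write $R_{ij},\lambda_{ij},k_{ij},\xi_{ij},T_i$ for the quantities of the run of $B_i$. A subcube is *mixed* if it meets two target blocks. LCM fails once it accepts a mixed subcube, because blocks never shrink.

**Lemma 6.** *Suppose all runs are regular and the conclusions of Proposition 1 (i) and Lemma 4 hold. Until it accepts a mixed subcube, LCM completes the target blocks one after another in the above order, following their runs. While it works on $B_i$, its blocks are the earlier target blocks, one subcube $R_{ij}$, and singletons. Every $R_{ij}$ with $\lambda_{ij}>2$ occurs in this way.*

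*Proof.* Initially all blocks are singletons. A join within $B_i$ absorbs only examples of $B_i$ and is accepted. A join involving a complete target block is rejected by Proposition 1 (i). Hence, if no run is in progress, the next accepted unmixed join is that of the next seed.

If $R_{ij}$ is present, Lemma 4 shows that it is closer to the next example of its run than any two singletons are to each other. This pair therefore gives the next accepted unmixed join. In any order of absorption, step 2 of LCM produces the smallest subcube that contains the join and has no example at distance 1 or 2. It thus performs exactly the subsequent steps of the run with $\lambda_{ij}\le2$. □

The hypotheses of Lemma 6 fail with negligible probability.

### 5.1 The Upper Bound

We may assume $L\ge1$. For $j<L$, let $W_{ij}\subseteq\mathbf B_d$ consist of the points that violate fewer than $\lambda_{ij}-r$ of the irrelevant literals of $R_{ij}$. Each of them is at distance less than $\lambda_{ij}$ from $R_{ij}$.

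Our search performs the early steps of all runs, which we may assume to be regular. It then queries the new points of $\bigcup_{i,j}(W_{ij}\cap Z_i)$ until it finds an example. By Lemma 3, we can estimate its behaviour in the ideal model.

*If an example is found, LCM fails.* Let $y\in W_{ij}\cap Z_i$ be this example, and put $k=k_{ij}$ and $Q=\operatorname{conv}(R_{ij}\cup\{y\})$. Then $Q$ has more than $k/2$ irrelevant literals. Since $k\ge Ks/4$, each of the following statements fails with negligible probability.

- Every previously known example $x\notin R_{ij}$ violates at least $k/4$ irrelevant literals of $R_{ij}$. For $x\in B_i$ this follows from (7). For the others it follows from symmetry and Hoeffding's inequality.
- No such $x$ is within distance 2 of $Q$. Otherwise $y$ would violate all but at most two of these literals. For each of the $O(\log^2d)$ choices of $(i,j,x)$, the points doing so have density at most $d^22^{-k/4}$ in $C$.
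- No unknown positive example is within distance 2 of $Q$. Indeed, the search can go on to query these points, which have density at most $d^22^{-k/2}$ in $C$.
- No negative example lies in $Q$, since each does so with probability at most $2^{-k/2}$.

Moreover, $Q$ is at distance greater than 2 from all earlier target blocks, because $y\in Z_i$. By Lemma 6, unless LCM has already failed, it selects the pair $R_{ij},\{y\}$ before continuing the run. It absorbs nothing and accepts the mixed subcube $Q$.

*An example is likely to be found.* The set $W_{ij}$ depends only on irrelevant variables, so it has the same density $\omega_{ij}$ in $B_i$ and in $Z_i$. By (5), $\omega_{ij}\le m^{-0.99}$. Applying Lemma 2 (iii) $r+1$ times and then (4), we obtain
$$\omega_{ij}\ge F_{k_{ij}}(\lambda_{ij}-r-1)\ge(1-\epsilon_j)\frac{\xi_{ij}}{p_im}$$
for deterministic numbers $\epsilon_j=O\big(\theta\sqrt{2^j(\log m)/d}\big)$. For large $K$ they satisfy $\sum_{j<L}\epsilon_j\le1/2$.

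These sets are almost disjoint. Two of them from the same run intersect in density at most $m^{-1.02}$, by (7) and Lemma 2 (iv). By symmetry, two from different runs intersect in expected density at most $m^{-1.98}$. Also by symmetry, the points of $W_{ij}\cap Z_i$ that are already queried or known have expected density $O(d^2m^{-1.99})$ in $C$.

By inclusion–exclusion and Markov's inequality, except with negligible probability, $\pi$ times the number of new points is at least
$$\sum_i\frac{q_i}{p_i}\sum_{j<L}(1-\epsilon_j)\xi_{ij}-O(1).$$
The ordering is independent of the $\xi_{ij}$. Given the ordering, (3) bounds the probability of finding no example, up to a negligible term, by
$$O(1)\prod_{j<L}\prod_i\Big(1+(1-\epsilon_j)\frac{q_i}{p_i}\Big)^{-1}=O(2^{-\alpha L})=O(\chi^\alpha).$$
This proves Theorem 1 (i). □

### 5.2 The Lower Bound

A point $y$ in a block later than $B_i$ is a *rival* of $R_{ij}$ if $D(y,R_{ij})\le\lambda_{ij}$ and neither of the following holds:

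(a) $R_{ij}$ has at most $\kappa$ literals;

(b) $R_{ij}$ has no relevant excess literal and $y$ is shielded from $B_i$.

Let $V$ be the set of all rivals and let $\Delta=\max_i\Delta_i$. A *cross pair* consists of two examples from different target blocks at distance at most $\Delta$.

*If $V$ contains no example and there is no cross pair, LCM succeeds.* By Lemma 6, every selected pair with a mixed join then involves a complete block or falls under (a) or (b). Under (b), the join has the same relevant literals as $\operatorname{conv}(B_i\cup\{y\})$, so it absorbs a complete block. In all cases the result has at most $\kappa$ literals and is rejected by Proposition 1 (i).

*The seeds.* Put $F=F_{\min_in_i}$, so that $F_{n_i}=\Theta(F)$ and $F_{n_i}\le F$. Number the blocks according to an ordering that attains $\alpha$. For a small constant $\eta>0$ and $0\le i\le t$, let $z_i$ be minimal with $m^2F(z_i)\ge\eta^{t-i+1}$.

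Since $1-H(1/5)>2c^*$, we have $z_i\ge d/5$, and thus $m^2F(z_i)\le6\eta^{t-i+1}$. By (2) and independence, the event
$$\mathcal S=\{z_{i-1}<\Delta_i\le z_i\text{ for all }i\}$$
has probability $\Omega(1)$ if $\eta$ is small enough. On $\mathcal S$, the seeds are in the desired order and $m^2F(\Delta-\theta-1)\le1/2$.

*The rivals.* We work in the ideal model. Let $\mathcal E$ be the event that $\mathcal S$ holds and that every run is regular and satisfies its event $\mathcal G$ from Lemma 5. Apply independent random permutations, and then independent random flips, to the free variables of each target block. This preserves the distribution, the event $\mathcal E$, the ordering, and all $\xi_{ij},k_{ij},\lambda_{ij}$.

Let $L'=\min\{L,\lceil\log\theta\rceil+K'\}$ for a large integer constant $K'$. If $L'<L$, then after the permutation $R_{iL'}$ has a relevant excess literal with probability at most $rk_{iL'}/n_i\le1/(2t)$. So, with probability at least $1/2$, shielded points are not rivals in any step $L'\le j<L$. Fix such permutations.

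For $y$ in another block and its nearest point $y'\in B_i$, we have $D(y,R_{ij})\ge\theta+1+D(y',R_{ij})$. Hence $y$ can be a rival of $R_{ij}$ only if $y'$ lies in
$$Y_{ij}=\{x\in B_i:D(x,R_{ij})\le\lambda_{ij}-\theta-1\}.$$
All points of $Y_{ij}\setminus R_{ij}$ have been queried by step $j$, and $\pi|R_{ij}|\le1$ in early steps. Thus $\pi|\bigcup_{j<h}Y_{ij}|\le1+\sum_{j<h}\xi_{ij}$ for $h\le L$. The flips make $y'$ uniform in $B_i$ relative to the run. On $\mathcal E$, the average of $\pi|V|$ over the flips is therefore at most
$$\sum_i\Big(\frac{q_i}{p_i}\sum_{j<L}\xi_{ij}+\frac\zeta{p_i}\sum_{j<L'}\xi_{ij}+\frac{T_i}{p_i}\Big)+O(1).\tag{9}$$
The last term is absent if $L=0$.

Given the runs, $V$ contains no unknown example with probability at least $(1-\pi)^{|V|}\ge\exp(-(1+\pi)\pi|V|)$. Apply Jensen's inequality to the flips, and then use (9), Lemma 5, and (3). Up to a negligible term, the probability that $\mathcal E$ holds and $V$ contains no unknown example is at least
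$$\Omega\big(2^{-\alpha L}(1+O(\zeta))^{-L'}\big)=\Omega(\theta^{-O(\zeta)}\chi^\alpha).\tag{10}$$

*Return to the true model.* For regular runs, the same averaging and (5) give $\pi|V|=O(d^3)$ in expectation. Except with negligible probability, a search can therefore perform all runs and query $V$ up to the first example.

The runs produce $O(d)$ known examples. By symmetry, one of them lies in $V$ with probability $O(d^4/m)$, and two of them form a cross pair with probability $O(d^2m^{-1.8})$. By Lemma 3 (ii), the bound (10) thus holds in the true model for the event that $\mathcal E$ occurs, $V$ contains no example, and no two known examples form a cross pair.

Condition on such a transcript. By Lemma 3 (i), a given pair with an unknown member is a cross pair with probability at most $2F(\Delta-\theta-1)$. Hence a cross pair exists with probability at most $m^2F(\Delta-\theta-1)\le1/2$. This proves Theorem 1 (ii).

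For (iii), we have $L=0$, so neither the permutations nor the ordering matter. For a large constant $A$, let $z$ be minimal with $m^2F(z)\ge A$, and redefine $\mathcal S=\{\Delta\le z\}$. By (2), $\Pr[\mathcal S]=1-O(1/A)$. On $\mathcal S$, Lemma 2 (ii) gives
$$m^2F(\Delta-\theta-1)\le A\exp\big(-\theta\sqrt{(\log m)/d}\big)=o(1).$$
By Lemma 5, the expression (9) is also $o(1)$. Thus $P\ge\Pr[\mathcal E]-o(1)$, and $\Pr[\mathcal E]$ can be made arbitrarily close to one. □

## 6 Learning from Too Many Examples

We first show that a small distance threshold cannot produce large blocks.

**Lemma 7.** *Let $m\le2^{(1-\varepsilon)d}$ and $q=\lceil4/\varepsilon\rceil+1$. For every sufficiently small constant $\delta>0$, with probability tending to one, all blocks of $\rho_{\delta d}(E^+)$ have dimension at most $q\delta d$.*

*Proof.* Build the hull by successive joins. A subcube built from $j$ examples has dimension at most $(j-1)\delta d$. If some subcube is built from at least $q$ examples, the first such subcube uses fewer than $2q$. Then there are $q$ examples at pairwise distance at most $2q\delta d$. Choose $\delta$ so small that $2q\delta<1/2$ and $H(2q\delta)\le\varepsilon/2$. By (1), the expected number of such tuples is at most $m\cdot2^{-(\varepsilon/2-o(1))(q-1)d}=o(1)$. □

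The target is not $\theta'$-convex for $\theta'\ge w$, and $w=o(d)$. Lemma 7 therefore shows that, with high probability, no hull $\rho_{\theta'}(E^+)$ equals $C$ when $m\le2^{(1-\varepsilon)d}$. In particular, the global method of [6, 8] fails throughout the range in which Theorem 1 (iii) guarantees the success of LCM.

*Proof of Theorem 2.* We claim that there are constants $0<\delta<1/2$ and $\sigma<\min\{1/4,1-c\}$ with $2c>1-H(\delta)$ such that, with high probability, all blocks of $\rho_{\delta d}(E^+)$ have dimension at most $\sigma d$. For $c\ge1/2$ this is Lemma 7.

For $c<1/2$, let $\delta_1\in(0,\delta^*)$ solve $1-H(\delta_1)=2c$. Since $\psi(\delta_1)<0$, we have $\varphi(\delta_1)>c$. Take $\delta\in(\delta_1,\delta^*)$ close to $\delta_1$, so that $\eta=2c-1+H(\delta)$ is positive and small. Call a pair of examples *close* if its distance is at most $\delta d$. The expected number of close pairs is at most $2^{(\eta+o(1))d}$.

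By (1), the expected number of close pairs with a third example within distance $\delta d$ of their join is at most $2^{(\eta+c-\varphi(\delta)+o(1))d}=o(1)$.

The joins of two disjoint close pairs fix at least $(1-2\delta)d-r$ common irrelevant variables, to independent uniform values. As $\delta<\delta^*<1/4$, they are within distance $\delta d$ with probability $2^{-\Omega(d)}$, at a rate independent of $\eta$. For small $\eta$, with high probability no two close pairs are that near. The hull then consists of singletons and joins of close pairs, which proves the claim with $\sigma=\delta$.

Fix $i$. Consider the pairs of examples $x\in B_i$ and $y\in C\setminus B_i$ that differ in at most $\delta d-r$ irrelevant variables. Given the block of each example, their indicators are pairwise independent. Their expected number tends to infinity because $2c>1-H(\delta)$. So, with high probability, such a pair exists. Choose one without looking at the negative examples, and let $Q$ be the block of $\rho_{\delta d}(E^+)$ containing it. Since at least half of $\mathbf B_d$ is false, $Q$ contains a negative example with probability at most $m_\ominus2^{\sigma d+1-d}=o(1)$.

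Run LCM up to the first moment at which all pairs of blocks at distance at most $\delta d$ are forbidden. Every subcube formed so far, whether accepted or rejected, lies in a block of $\rho_{\delta d}(E^+)$. Hence no pair of blocks inside $Q$ is forbidden. It follows that $x$ and $y$ are in the same block, so $B_i$ is not a block of the output. This holds for every $i$, and Proposition 1 (ii) bounds the covered fraction of $C$ by $O(1/\log m)=O(1/d)$. □

## 7 Concluding Remarks

Below $2^{c^*d}$ positive examples, the success of LCM is governed by logarithmically many joins at the start of each block. For Example 1, recovery becomes less likely with more terms and more likely with more negative examples. This agrees qualitatively with the experiments in [9], although our asymptotic bounds make no numerical prediction for the dimensions used there.

The results also suggest splitting a large sample. For a fixed target padded with irrelevant variables, one execution on polynomially many examples succeeds with probability $\Theta(((\log d)/d)^\alpha)$. Among $\lceil d^\alpha\rceil$ executions on independent samples, one succeeds with high probability. By Proposition 1, its recall on fresh examples identifies it.

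Three questions remain open. We have not treated samples smaller than $d^{C_0}$, or a number of blocks that grows with $d$. For targets with unbounded $\zeta\log\theta$, the bounds in Theorem 1 differ by a power of $\theta$. Finally, we do not know the shape of the learning curve inside the window $m_\oplus=2^{(c^*+o(1))d}$.
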